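\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\hN}{\widetilde N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Traceroute Bias in Power Law Random Graphs:\\ The Number of Sources Needed and the Failure of Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traceroute measurements distort the degree distribution of a network. Two remedies have long been discussed: measure from more sources, or invert the distortion mathematically. We analyze both in the model of Achlioptas, Clauset, Kempe, and Moore, where the network is a configuration model graph of minimum degree at least $3$ and each source reports its first-in first-out breadth-first tree.

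Suppose the degrees follow a power law with exponent $\gamma\in(2,3)$ up to a maximum degree $\Delta\ge n^{\Omega(1)}$, and the sources are uniformly random. We prove that the threshold number of sources, at which the union of the trees approximates the cumulative degree distribution at all scales, is $\Delta^{3-\gamma}n^{\pm o(1)}$. For the natural cutoff this is $n^{(3-\gamma)/(\gamma-1)\pm o(1)}$. Moreover, $n^{o(1)}$ sources reveal only $o(n)$ more edges than one source.

We then show that the map from the true degree distribution to the limiting observed one is not injective, answering a question of Achlioptas et al.\ from 2005. For every $\gamma\in(2,5/2]$ outside a discrete set, a generic power law with exponent $\gamma$ has exactly the same observed distribution as a continuum of others.
\end{abstract}

\section{Introduction}

The study of degree distributions under sampling owes much to one measurement. Faloutsos et al.\ reported a power law in maps of the Internet~\cite{FFF}. Router maps are assembled from traceroute paths, and it later emerged that such paths can display a power law even when the network is regular or Poisson~\cite{LBCX,CM,ACKM}.

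Eden, Jain, Pinar, Ron, and Seshadhri~\cite{EJPRS} took this episode as their motivation. They asked for estimates that are accurate at every degree, and obtained them from vertex, neighbor, and degree queries. In their setting a heavy tail is an advantage, since it makes the algorithm sublinear. But traceroute offers no neighbor or degree queries, so the motivating case remains.

\emph{What does it take to recover a heavy-tailed degree distribution from traceroute data?}

Achlioptas et al.~\cite{ACKM} computed the distribution seen from one source in a random graph. They closed with two questions. How many sources are needed for an accurate picture? And does the distribution seen from one source determine the true one? We answer the first for power laws with exponent in $(2,3)$, the range reported for the Internet. We answer the second in the negative.

\subsection{Problem description}

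The graph $G$ has $n$ vertices and $m$ edges, and is drawn from the \emph{configuration model}: vertex $v$ has $d_v$ half-edges, and all half-edges are paired uniformly at random. Loops and parallel edges are kept. For real $d>0$, let $N(d)$ count the vertices of degree at least $d$. This function is the complementary cumulative degree histogram, or \emph{ccdh}.

\begin{definition}\label{def:pl}
Fix $\gamma\in(2,3)$ and $\tau>0$. A degree sequence with maximum $\Delta$ is a \emph{power law sequence} if all degrees are at least $3$, $\Delta\ge n^\tau$, and
\[
N(d)\le \tau^{-1}nd^{1-\gamma}\ \text{ for } d\ge1,\qquad N(d)\ge\tau nd^{1-\gamma}\ \text{ for }1\le d\le\tau\Delta .
\]
Its \emph{branching index} is $\nu=\Delta^{3-\gamma}$, which is $\Theta(\sum_v d_v^2/\sum_v d_v)$.
\end{definition}

\textbf{The sampling model.} A source runs breadth-first search (BFS) with a first-in first-out queue, as in~\cite{ACKM}, and reports the tree. Each vertex scans its half-edges in an order that is independent of the pairing and may depend on the source. The edge through which a vertex is discovered is its \emph{parent edge}. We pick $q$ sources independently and uniformly. Let $G_q$ be the union of their trees, and let $\hN$ be its ccdh. We use the accuracy notion of~\cite{EJPRS}, with real thresholds.

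\begin{definition}
$\hN$ is an \emph{$(\eps,\eps)$-estimate} if, for every real $d>0$,
\[(1-\eps)N((1+\eps)d)\le\hN(d)\le(1+\eps)N((1-\eps)d).\]
\end{definition}

\textbf{The observed distribution.} Let $p=(p_d)_{d\ge3}$ be a degree distribution with $p_d=O(d^{-\gamma})$ for some $\gamma>2$. Put
\[
g(z)=\sum_d p_dz^d,\qquad f=g'/g'(1),\qquad \varphi=f\circ f .
\]
Theorem 2 of~\cite{ACKM} states that, in a random graph with degree distribution $p$, the degree distribution of a BFS tree converges in probability to the distribution $\Obs(p)$ given by
\begin{equation}\label{eq:obs}
\sum_{j\ge1}\Obs(p)_j\,z^j=z\int_0^1 g'\bigl(t-(1-z)\varphi(t)\bigr)\dd t .
\end{equation}
The inversion problem asks whether $\Obs$ is injective.

\subsection{Our contributions}

\begin{itemize}
\item \textbf{The number of sources.} For power law sequences, $\nu$ is the threshold, up to $n^{o(1)}$ factors, at which the ccdh of $G_q$ becomes accurate. Above it, head and tail are both correct. Below it, a constant fraction of the edges is missing.
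\item \textbf{A few sources all see the same tree.} For these sequences, the BFS trees of $n^{o(1)}$ random sources agree except on $o(n)$ edges.
\item \textbf{The bias cannot be inverted.} For all but a discrete set of exponents in $(2,5/2]$, the map $\Obs$ generically has fibers of positive dimension. The dimension tends to infinity as the exponent approaches $2$.
\end{itemize}

\subsection{Theoretical results in detail}

We write w.h.p.\ for probability $1-o(1)$ as $n\to\infty$.

\begin{theorem}\label{thm:sources}
Let $G$ be the configuration model on a power law sequence with exponent $\gamma\in(2,3)$.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $\delta>0$ such that, for $q\le n^\delta$ and large $n$, the expected number of edges of $G_q$ is at most $(1+\eps)n$.
\item[(b)] For every $\delta>0$ there is $\eps>0$ such that, for $q\le\nu n^{-\delta}$, w.h.p.\ $G_q$ misses at least $\eps m$ edges and $\hN$ is not an $(\eps,\eps)$-estimate.
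\item[(c)] For every $\delta>0$, $\eps\in(0,1)$, and $q\ge\nu n^{\delta}$, w.h.p.\ $G_q$ misses $o(m)$ edges and $\hN$ is an $(\eps,\eps)$-estimate.
\end{enumerate}
\end{theorem}

With the natural cutoff $\Delta=\Theta(n^{1/(\gamma-1)})$, the index $\nu$ has order $n^{2/3}$ for $\gamma=2.2$ and order $n^{1/3}$ for $\gamma=2.5$.

For the second result we need a space of power laws. Let $\cX_\sigma$ be the Banach space of real sequences $(u_d)_{d\ge3}$ with $d^\sigma u_d\to0$, normed by $\sup_d d^\sigma|u_d|$.

\begin{definition}
For $a>0$ and $0<\eta<(\gamma-2)^2$, let $\cP=\cP(\gamma,a,\eta)$ be the set of probability distributions on $\{3,4,\dots\}$ with all $p_d>0$ and $p_d=ad^{-\gamma}+o(d^{-\gamma-\eta})$. Distances in $\cP$ are measured in the norm of $\cX_{\gamma+\eta}$.
\end{definition}

Thus $\cP$ is an open subset of an affine Banach space.

\begin{theorem}\label{thm:invert}
There is a set $\mathcal E\subset(2,5/2]$ with no accumulation point except possibly $2$, and there are integers $\kappa(\gamma)\ge2$ with $\kappa(\gamma)\to\infty$ as $\gamma\downarrow2$, such that the following holds for all $\gamma\in(2,5/2]\setminus\mathcal E$. Every $p$ in an open dense subset of $\cP(\gamma,a,\eta)$ lies on a $C^1$ submanifold of $\cP$, of dimension at least $\kappa(\gamma)-1$, on which $\Obs$ is constant. In particular, $\Obs$ is not injective.
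\end{theorem}

Since $G$ is connected w.h.p.\ (see~\cite{ACKM}), one tree already has $n-1$ edges. By Theorem~\ref{thm:sources}(a), $n^{o(1)}$ sources therefore give the same limiting histogram as one source, and do not remove this ambiguity.

\textbf{Scope.} The negative results concern the observed graph and its histogram. They do not rule out estimators that use other features of the data, such as hop counts. The distributions confused in Theorem~\ref{thm:invert} share their leading tail term, and we give no lower bound on their distance. We also do not determine which exponents, if any, lie in $\mathcal E$. Parts (a) and (b) of Theorem~\ref{thm:sources} use the BFS rule for breaking ties, while (c) holds for any choice of shortest paths.

\subsection{Challenges and Main Idea}

The analysis of~\cite{ACKM} exposes the graph in the order of one search, and cannot follow several searches at once. We expose the graph from the \emph{target} instead. If the ball around $v$ is a tree, the parent edge of $v$ is decided by the half-edge through which the search first enters the ball. That half-edge is uniform. So the branches at $v$ compete in proportion to their boundary sizes.

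Under a heavy tail, one branch is typically polynomially larger than the others, and every source picks it. The edges that are hardest to see have two sides growing at the same rate. From either endpoint, the branch through such an edge lags by one generation, and one generation can be worth a factor $\nu$. For the upper bound, we show that almost no edge does worse.

For inversion, the difficulty is that $\Obs$ is nonlinear and looks invertible: for fixed $\varphi$ it is a triangular matrix with positive diagonal. But an infinite triangular matrix can have a kernel, as $u\mapsto(u_{j+1}+u_j/2)_j$ does. A vertex of large degree $d$ loses about $d^{1-\beta}\mathsf E^\beta$ edges, up to a constant factor, where $\beta=(\gamma-2)^2$ and $\mathsf E$ is a standard exponential variable. Each zero of the Laplace transform of $\mathsf E^\beta$ in the right half-plane gives a decaying oscillation that this loss erases. We find such zeros from the negative skewness of $\mathsf E^\beta$. We then show that, after suitable preconditioning, the dependence of $\varphi$ on $p$ is a compact perturbation. It therefore leaves the Fredholm index unchanged.

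\subsection{Related Work}

The bias was found experimentally by Lakhina et al.~\cite{LBCX}. Clauset and Moore~\cite{CM} gave numerical evidence that the number of sources must grow with the average degree. Dall'Asta~\cite{Dall} treats several sources by a mean-field approximation in which the trees are uncorrelated. Theorem~\ref{thm:sources}(a) shows that this fails asymptotically for $\gamma<3$. Flaxman and Vera~\cite{FV} propose a bias correction based on several trees.

The closest rigorous results are~\cite{ACKM} and Bhamidi et al.~\cite{BGHK}. The latter determine the degree distribution of a single shortest path tree with random edge weights, and also raise the question of many sources. We know of no earlier determination of the threshold, or earlier counterexample to injectivity. In query and streaming models, the line of~\cite{EJPRS} was continued by Bishnu, Chanda, and Mishra~\cite{BCM}.

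Several of our tools have standard origins. Doubly exponential growth of infinite-mean branching processes is due to Davies~\cite{Dav}. Its use in the configuration model, with layer-by-layer growth estimates, goes back to~\cite{HHZ,HK}. Related winner-takes-all effects occur in competition processes~\cite{Hof}. Computing an index from the zeros of a symbol follows the Wiener--Hopf theory of Krein~\cite{Kr}. Deducing zeros from a non-analytic limit is the idea of Yang and Lee~\cite{YL}.

\section{Preliminaries}

Put $\alpha=\gamma-2\in(0,1)$. The letters $c,C$ denote positive constants that do not depend on $n$. In this section and the next, the degrees form a power law sequence and $n$ is large. Definition~\ref{def:pl} gives
\[
m=\Theta(n),\qquad \Delta^{1+\alpha}=O(n),\qquad \sum_vd_v^2=\Theta(n\nu),\qquad \nu=\Delta^{1-\alpha}.
\]
It also gives a constant $K$ such that $V_D=\{v:D\le d_v\le KD\}$ has at least $cnD^{-1-\alpha}$ elements for $1\le D\le\tau\Delta$.

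Let $X+1$ be the degree of the vertex that carries a uniform half-edge. Then $X\ge2$, $\EX X=O(\nu)$, and
\begin{equation}\label{eq:X}
\EX\min(1,X/x)\le Cx^{-\alpha}\quad(x\ge1),\qquad \Pr[x\le X\le2Kx]\ge cx^{-\alpha}\quad(1\le x\le c\Delta).
\end{equation}

\begin{claim}\label{clm:sum}
Let $\Sigma$ be a sum of $z\ge1$ independent copies of $X$, and let $y\ge1$. Then $\Pr[\Sigma>yz^{1/\alpha}]\le Cy^{-\alpha}$. If $z^{1/\alpha}\le c\Delta$, then also $\Pr[\Sigma<z^{1/\alpha}/y]\le Cy^{-\alpha}$.
\end{claim}
\begin{proof}
For the first bound, truncate the summands at $yz^{1/\alpha}$ and apply Markov's inequality with \eqref{eq:X}. For the second, all summands are below $z^{1/\alpha}/y$ with probability at most $\exp(-cy^\alpha)$.
\end{proof}

A \emph{step} of an exploration reveals the partner of one unpaired half-edge at a vertex already reached. In the \emph{ideal} exploration, each step creates a new vertex whose number of further half-edges is an independent copy of $X$.

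\begin{claim}\label{clm:couple}
An exploration of at most $z\le\Delta^\alpha$ steps from at most two given vertices can be coupled to agree with the ideal one, except with probability $O(z/\Delta^\alpha)$.
\end{claim}
\begin{proof}
Draw $z$ independent uniform half-edges. Use them as partners until one lands on a vertex already reached. This happens with probability $O((z^2\nu+z\Delta)/n)=O(z\Delta/n)=O(z/\Delta^\alpha)$.
\end{proof}

Generations at least double in the ideal exploration. So the last generation dominates the number of steps.

To \emph{expose the ball} of radius $R\ge1$ around $v$ is to reveal the partners of all half-edges at vertices within distance $R-1$ of $v$. The remaining unpaired half-edges of the ball are \emph{active}. They all lie at distance $R$.

\begin{lemma}\label{lem:entry}
Condition on an exposed ball around $v$ that is a tree. Suppose it has $Z$ active half-edges, of which $Z_e$ lie in the branch through the edge $e$ at $v$. For a source outside the ball, $e$ is the parent edge of $v$ with probability at most $Z_e/Z$.
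\end{lemma}
\begin{proof}
Run the search, revealing partners as they are needed. If it reaches the ball, it first does so through a uniform active half-edge. Let $x_R$ carry this half-edge, and let $x_R,\dots,x_0=v$ be the path in the tree.

Suppose $x_{i+1}$ is the first vertex discovered within distance $i+1$ of $v$. Then it is the first of them to be scanned, and no vertex within distance $i$ is discovered before that. Its only neighbor within distance $i$ is $x_i$. So $x_i$ is the first vertex discovered within distance $i$, and its parent is $x_{i+1}$. By induction, the parent edge of $v$ is $x_1x_0$.
\end{proof}

\section{The Number of Sources}

\subsection{A few sources see the same tree}

Let $Z_R$ be the size of generation $R$ of a branching process with offspring $X$ and $Z_0=1$. Put $y_0=(\alpha/2)\log\Delta$. We show that, for a suitable $R$, $\log Z_R$ is spread out on the scale $y_0$.

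\begin{lemma}\label{lem:spread}
For every $\xi>0$ there is $\lambda>0$ such that, for all large $n$, some $R\ge1$ satisfies $\Pr[\log Z_R>y_0]\le\xi$ and
\[\Pr[y\le\log Z_R\le y+2\lambda y_0]\le\xi\qquad\text{for all }y\in[0,y_0].\]
\end{lemma}
\begin{proof}
Let $\psi(x)=1-\EX(1-x)^X$ and $\cG(y)=-\log\psi(e^{-y})$. As $x\le\psi(x)\le1$, the map $\cG$ sends $I=[0,\frac12\log\Delta]$ into itself. Let $x=e^{-y}$ with $y\in I$. By \eqref{eq:X}, both $\psi(x)=\Pr[\mathrm{Bin}(X,x)\ge1]$ and $\Pr[\mathrm{Bin}(X,x)\ge2]$ are $\Theta(x^\alpha)$. Hence, for a constant $\rho<1$,
\[
|\cG(y)-\alpha y|\le C,\qquad 0\le \cG'(y)=\frac{\Pr[\mathrm{Bin}(X,x)=1]}{\Pr[\mathrm{Bin}(X,x)\ge1]}\le\rho .
\]
Summing a geometric series, the iterates satisfy $|\cG^i(y)-\alpha^iy|\le C$ uniformly in $i$. Also
\[\EX(1-e^{-y})^{Z_R}=1-\exp(-\cG^R(y)).\]

For a large constant $T$, choose $R$ with $\alpha^Ry_0\in[T,T/\alpha]$. Then $\Pr[\log Z_R>y_0]\le2\exp(-\cG^R(y_0))\le Ce^{-T}\le\xi$.

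Let $y'=y+2\lambda y_0+2$, which lies in $I$ when $\lambda$ is small. The variable $(1-e^{-y'})^{Z_R}-(1-e^{-y})^{Z_R}$ is nonnegative. It is at least $1-e^{-2}-e^{-1}>1/3$ when $y\le\log Z_R\le y'-2$. So for any fixed $J$ and large $n$, this event has probability at most
\[
3\bigl(\cG^R(y')-\cG^R(y)\bigr)\le3\rho^J\bigl(\cG^{R-J}(y')-\cG^{R-J}(y)\bigr)\le3\rho^J\bigl(2\lambda T\alpha^{-J-1}+C\bigr).
\]
Choose $J$ large and then $\lambda$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sources}(a)]
Call $v$ \emph{unsettled} if it has two different parent edges among the $q$ trees. Then $G_q$ has at most $n+\sum_{v\text{ unsettled}}d_v$ edges. Fix $d_0$ so that the vertices of degree above $d_0$ have total degree at most $\eps n/2$.

Let $d_v\le d_0$, and expose the ball around $v$ with the radius $R$ of Lemma~\ref{lem:spread}. In the ideal exploration, the numbers of active half-edges in the branches are independent copies of $Z_R$. Except with probability $2d_0^2\xi$, they are all at most $\Delta^{\alpha/2}$, and any two differ by a factor of at least $e^{\lambda y_0}$. By Claim~\ref{clm:couple}, the true ball is a tree with these properties, except with further probability $o(1)$.

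On this event, Lemma~\ref{lem:entry} shows that a given source lies in the ball or uses a branch other than the largest with probability $O(\Delta^{\alpha/2}/n+e^{-\lambda y_0})=n^{-\Omega(1)}$. For small $\delta$, a union bound over the sources shows that $v$ is unsettled with probability at most $2d_0^2\xi+o(1)$. Take $\xi=\eps/(8d_0^3)$.
\end{proof}

\subsection{Edges that stay hidden}

\begin{proof}[Proof of Theorem~\ref{thm:sources}(b)]
We may assume $\delta<1$. Put $\lambda=\delta/4$ and $z=\Delta^{\alpha(1-2\lambda)}$. For a large constant $K_0$, choose $R$ so that $z_0=z^{\alpha^R}$ lies in $[K_0,K_0^{1/\alpha}]$.

Pick a uniform half-edge, at a vertex $v$, with partner at $u$. Explore the two sides of this edge to depth $R+1$. Let $A_i$ and $B_i$ count the outgoing half-edges at depth $i$ on the sides of $v$ and $u$. Thus $A_0=d_v-1$ and $B_0=d_u-1$. Call the edge \emph{balanced} if the explored graph is a tree and
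\begin{equation}\label{eq:bal}
A_R,B_R\le\Delta^{\alpha(1-\lambda)},\qquad A_{R+1},B_{R+1}\ge\Delta^{1-3\lambda}.
\end{equation}

In the ideal exploration the two sides are independent, and $A_0\in[z_0,2Kz_0]$ with probability bounded below. Apply Claim~\ref{clm:sum} in generation $i$ with $y=Y2^i$, for a large constant $Y$. The failure probabilities sum to at most $1/2$. If no failure occurs, then for all $i\le R+1$,
\[
|\alpha^i\log A_i-\log z_0|\le\log(2K)+\sum_{l\ge0}\alpha^{l+1}\log(Y2^l)\le\lambda\log z_0,
\]
provided $K_0$ is large. Inductively, this bound gives $A_i^{1/\alpha}\le\Delta^{1-\lambda}$ for $i\le R$, as the claim requires. It also gives \eqref{eq:bal} for this side. So the ideal probability of being balanced is bounded below.

Deciding whether an edge is balanced takes $O(\Delta^{\alpha(1-\lambda)})$ steps. Apply Claim~\ref{clm:couple} to one uniform half-edge, and to two independent ones, which lie at distinct vertices w.h.p. The fraction of balanced edges then has mean at least $c$ and variance $o(1)$.

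For a balanced edge, the ball of radius $R+1$ around $v$ is a tree with $O(\Delta^\alpha)$ vertices. The branch through $u$ holds at most a fraction $B_R/A_{R+1}\le\Delta^{3\lambda}/\nu$ of its active half-edges. These properties are determined by the ball alone, so Lemma~\ref{lem:entry} applies. The same holds at $u$. Hence a uniform edge is balanced and belongs to $G_q$ with probability
\[
O\bigl(q(\Delta^{3\lambda}/\nu+\Delta^\alpha/n)\bigr)=O(n^{-\delta/4}+\Delta/n)=o(1).
\]
So w.h.p.\ at least $cm/2$ edges are missed.

Finally, $\int_0^\infty N(x)\dd x=2m$. An $(\eps,\eps)$-estimate would therefore force $G_q$ to have at least $\frac{1-\eps}{1+\eps}m$ edges. This fails for small $\eps$.
\end{proof}

\subsection{Enough sources see almost everything}

An edge $e$ is \emph{forced} for a vertex $s$ if, for one of its endpoints $v\ne s$, the vertex $s$ is connected to $v$ and every shortest path from $s$ to $v$ ends with $e$. Such an edge lies in every shortest path tree from $s$. Put $L=\log^2n$. The following is the core bound.

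\begin{theorem}\label{thm:forced}
Fix $\delta>0$ and any half-edge. With probability $1-O(1/L)$, uniformly in the half-edge, its edge is forced for at least $n^{1-\delta}/\nu$ vertices.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sources}(c)]
Apply Theorem~\ref{thm:forced} with $\delta/2$. Each half-edge is missing from $G_q$ with probability $O(1/L)+\exp(-n^{\delta/2})=O(1/L)$. This proves the first assertion.

By Markov's inequality, each vertex loses more than an $\eps/3$ fraction of its degree with probability $O(1/L)$. There are $O(\log n)$ distinct sets $\{v:d_v\ge(1+\eps/3)^i\}$ with $i\in\mathbb Z$. By Markov's inequality again and a union bound, w.h.p.\ such vertices form at most an $\eps$ fraction of each set.

Every interval $[d/(1-\eps/3),(1+\eps)d]$ contains a power of $1+\eps/3$. Hence $\hN(d)\ge(1-\eps)N((1+\eps)d)$ for all $d$. The bound $\hN(d)\le N(d)$ always holds.
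\end{proof}

To prove Theorem~\ref{thm:forced}, we grow a ball around an endpoint $v$ of $e$. A vertex $x\neq v$ of the ball is \emph{owned} if all its shortest paths to $v$ end with $e$. The ball has \emph{type $(S,W)$} if its total degree is at most $S$ and at least $W$ active half-edges lie at owned vertices. The ball need not be a tree.

\begin{lemma}\label{lem:grow}
Condition on an exposed ball of type $(S,W)$, and put $E=\min(n/S,\Delta)$. Suppose $3\le D\le E/L$ and $W\ge LD^\alpha/4$. Expose one more layer. With probability $1-O(1/L)$, the new ball has total degree at most $LSE^{1-\alpha}$, and the new layer has at least $cWD^{-\alpha}$ owned vertices, which carry at least $cWD^{1-\alpha}-\lceil W\rceil$ active half-edges.
\end{lemma}
\begin{proof}
Since $S\le n/(LD)$, at least $m$ half-edges remain unpaired throughout. An outside vertex $x$ joins the ball with probability at most $\min(1,CSd_x/n)$. By \eqref{eq:X}, the expected total degree added is at most
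\[C\min\bigl(n(S/n)^\alpha,S\nu\bigr)=CSE^{1-\alpha}.\]
Markov's inequality gives the first assertion.

Select $\lceil W\rceil$ active half-edges at owned vertices and pair them first. This takes at least $W/2$ steps. The ball contains at most $S/D=o(|V_D|)$ vertices of $V_D$, and also $WD^{-\alpha}\le SD^{-\alpha}=o(|V_D|)$. So, until $WD^{-\alpha}$ new vertices of $V_D$ have been found, each step finds another with probability at least $cD^{-\alpha}$. By the Chernoff bound, we find $\Omega(WD^{-\alpha})$ of them except with probability $e^{-cL}$.

Now pair the other active half-edges of the old ball. Each vertex just found is hit with probability $O(DS/n)=O(1/L)$. By Markov's inequality, at least half of them are not hit, except with probability $O(1/L)$. These vertices are owned. Each has degree at least $D$, and at most $\lceil W\rceil$ of their half-edges in total have been paired.
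\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forced}]
Put $D_*=\min\bigl(\Delta,(n/\nu)^{1/(1+\alpha)}\bigr)$ and $z=D_*^\alpha/L^2$. Then
\[D_*^2=D_*^{1+\alpha}D_*^{1-\alpha}\le(n/\nu)\nu=n.\]
Also $D_*\ge c\Delta^\alpha$, since $n/\nu\ge c\Delta^{2\alpha}$. Thus $\nu D_*\ge c\Delta$.

\emph{Starting the ball.} Reveal the edge $e$. Then explore its two sides, one generation of each per round, as long as the reached vertices have fewer than $z$ unpaired half-edges. In the ideal exploration this takes at most $3z$ steps. By Claims~\ref{clm:sum} and~\ref{clm:couple}, the following hold with probability $1-O(1/L)$. The explored graph is a tree, the first draw of $X$ is at most $L^{1/\alpha}$, and all draws sum to at most $D_*/L$.

Let $A\le B$ count the unpaired half-edges on the two sides, and let $v$ be the endpoint on the side with $A$. If some round was performed, then $B\le D_*/L$. Otherwise $A\le L^{1/\alpha}$ and $B\le\Delta$. In both cases,
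\[A\le D_*,\qquad AB\le n/L,\qquad z/2\le B\le\Delta .\]

Put $W_0=\min(B,D_*)\ge A$ and $S_0=L\nu W_0$. As all degrees are at least $3$, the tree has total degree at most $3(A+B)=O(\nu W_0)$. Pair the $A$ half-edges on the side of $v$. This completes an exposed ball around $v$, and adds total degree $O(\nu A)$ in expectation. Except with probability $O(AB/n)$, none of them is paired to the other side, whose vertices are then owned. So with probability $1-O(1/L)$ the ball has type $(S_0,W_0)$.

\emph{Growing the ball.} For a small constant $c$, define
\[
E_i=\min(n/S_i,\Delta),\quad D_i=E_i/L^{4/\alpha},\quad S_{i+1}=LS_iE_i^{1-\alpha},\quad W_{i+1}=cW_iD_i^{1-\alpha}.
\]
We have $E_0\ge D_*^\alpha/L$ and $E_{i+1}\ge E_i^\alpha/L$. So for bounded $i$, $D_i=n^{\Omega(1)}$ and $W_i$ increases, while $D_i$ does not increase.

Next, $E_0\le2LD_*$. This is clear if $D_*=\Delta$. Otherwise it follows from $n/\nu=D_*^{1+\alpha}$ and $W_0\ge z/2$. Hence $W_i/D_i^\alpha\ge W_0/D_0^\alpha\ge L/4$. Lemma~\ref{lem:grow} therefore takes type $(S_i,W_i)$ to type $(S_{i+1},W_{i+1})$ with probability $1-O(1/L)$.

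While $S_i\le n^{1-\delta/2}$, each layer multiplies $S_i$ by at least $n^{(1-\alpha)\min(\delta/2,\tau)}$. So $S_i>n^{1-\delta/2}$ for some bounded $i$. Each layer multiplies $S_i/W_i$ by $L^{O(1)}$, and so $W_i\ge n^{1-\delta/2}/(\nu L^{O(1)})$. A last application of the lemma, with $D=3$, gives $\Omega(W_i)\ge n^{1-\delta}/\nu$ owned vertices. The edge $e$ is forced for each of them.
\end{proof}

\section{The Failure of Inversion}

From now on $2<\gamma\le5/2$ and
\[\beta=\alpha^2\le1/4,\qquad k=1/\beta,\qquad\sigma=\gamma+\eta .\]
The number $k$ need not be an integer. The Laplace transform of $\mathsf E^\beta$ is
\[
\Phi(y)=\int_0^\infty e^{-x-yx^\beta}\dd x=\int_0^\infty ks^{k-1}e^{-s^k-ys}\dd s=\sum_{i\ge0}\frac{\Gamma(1+i\beta)}{i!}(-y)^i .
\]
It is an entire function of order $1/(1-\beta)<2$. Let $\kappa=\kappa(\gamma)$ be the number of its zeros in $\Re y>0$, with multiplicity.

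\begin{lemma}\label{lem:zeros}
(i) $2\le\kappa<\infty$. (ii) $\kappa\to\infty$ as $\beta\to0$. (iii) The values of $\beta$ for which $\Phi$ vanishes somewhere on the imaginary axis have no accumulation point in $(0,1)$.
\end{lemma}

Recall that a bounded operator is \emph{Fredholm} if its kernel and cokernel have finite dimension. Its \emph{index} is the first dimension minus the second, and compact perturbations do not change it.

\begin{theorem}\label{thm:core}
Suppose $\Phi$ has no zero on the imaginary axis. On a small ball around any $p^0\in\cP$, there is a $C^1$ map $\Psi$ into $\cX_\sigma$ such that:
\begin{enumerate}
\item[(i)] $\Psi(p)=\Psi(p')$ implies $\Obs(p)=\Obs(p')$;
\item[(ii)] every derivative $D\Psi(p)$ is Fredholm of index $\kappa-1$.
\end{enumerate}
\end{theorem}

The next section proves Theorem~\ref{thm:core}. Here we derive Theorem~\ref{thm:invert} and then prove the lemma.

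\begin{proof}[Proof of Theorem~\ref{thm:invert}]
Let $\mathcal E$ be the set of exponents for which $\Phi$ has an imaginary zero. Lemma~\ref{lem:zeros} gives the stated properties of $\mathcal E$ and $\kappa$.

On a ball from Theorem~\ref{thm:core}, $\dim\ker D\Psi$ is finite, upper semicontinuous, and at least $\kappa-1$. In any open set it is constant near a point where it is smallest. So it is locally constant on an open dense set. Fix $p$ in that set, and let $\Pi$ be a bounded projection onto the range of $D\Psi(p)$.

By the implicit function theorem, the level set of $\Pi\Psi$ through $p$ is locally a connected $C^1$ manifold of dimension $\dim\ker D\Psi(p)$. Its tangent space at $p'$ is $\ker\Pi D\Psi(p')$. This space contains $\ker D\Psi(p')$ and has the same dimension, so the two are equal. Thus $\Psi$ is constant on the manifold, and so is $\Obs$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
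For $\Re y\ge0$ and $\pm\Im y\ge0$, rotate the $s$-integral to the ray $\arg s=\mp\pi/(4k)$. On this ray, $\Re s^k\ge0$ and $\Re(ys)\ge c|ys|$. Substituting $v=ys$ and using dominated convergence gives
\begin{equation}\label{eq:large}
y^k\Phi(y)\to\Gamma(k+1)\qquad(|y|\to\infty,\ \Re y\ge0),
\end{equation}
uniformly for $\beta$ in compact subsets of $(0,1)$. In particular $\kappa<\infty$.

(i) We first find a sector without zeros. The function $v(x)=x-kx^\beta+k-1$ is convex on $[0,\infty)$, with minimum $0$ at $x=1$. So the length of $\{v\le t\}$ is concave and increasing in $t$. Let $h(t)$ be its derivative, which is positive and nonincreasing. For $\Re\rho>0$,
\[
\Phi(-k\rho^{1-\beta})=\rho e^{(k-1)\rho}\int_0^\infty e^{-\rho v(x)}\dd x=\rho e^{(k-1)\rho}\int_0^\infty e^{-\rho t}h(t)\dd t .
\]
This follows by scaling for real $\rho$, and by analytic continuation in general.

The last integral is positive for real $\rho$. For other $\rho$, its imaginary part is, up to sign, a sine transform of the strictly decreasing function $e^{-t\Re\rho}h(t)$. Pairing consecutive half-periods shows that it is nonzero. Hence $\Phi(y)\ne0$ for $|\arg(-y)|<(1-\beta)\pi/2$, and in particular for $|\arg(-y)|\le\pi/6$.

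Let $y_1,y_2,\dots$ be all the zeros. Hadamard's theorem gives $\Phi(y)=e^{\Phi'(0)y}\prod_i(1-y/y_i)e^{y/y_i}$. Comparing the coefficients of $y^3$ in $\log\Phi$,
\[
2\sum_iy_i^{-3}=\EX\bigl(\mathsf E^\beta-\EX\,\mathsf E^\beta\bigr)^3 .
\]
For $\beta=1/4$, the right side is
\[\Gamma(\tfrac74)-3\Gamma(\tfrac54)\Gamma(\tfrac32)+2\Gamma(\tfrac54)^3=0.91906\ldots-2.40983\ldots+1.48933\ldots<0 .\]
An increasing convex transformation cannot decrease the standardized third central moment~\cite[Theorem 2.2.1]{vZ}. For $\beta\le1/4$, $\mathsf E^{1/4}$ is such a transformation of $\mathsf E^\beta$. So the right side is negative for all these $\beta$.

Some zero therefore has $\cos(3\arg y_i)<0$, which means that $|\arg y_i|$ lies in $(\pi/6,\pi/2)$ or $(5\pi/6,\pi]$. The second range was excluded above. This zero and its conjugate give $\kappa\ge2$.

(ii) Suppose $\kappa$ stays bounded along a sequence $k\to\infty$. Let $\mathcal B(y)=\prod(y-y_i)/(y+\bar y_i)$, over the zeros in $\Re y>0$. By the maximum principle, $|\Phi/\mathcal B|\le1$ there. So
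\[U_k(v)=-k^{-1}\log|\Phi(kv)/\mathcal B(kv)|\]
is nonnegative and harmonic on $\Re v>0$. Pass to a subsequence along which $\kappa$ is constant and each $y_i/k$ converges on the Riemann sphere. For all but finitely many $v>0$, $|\mathcal B(kv)|$ is then bounded below, and Laplace's method gives
\[
U_k(v)\to\min_{0<s\le1}(vs-\log s)=\begin{cases}v,&v\le1,\\1+\log v,&v\ge1.\end{cases}
\]
By Harnack's inequality, a further subsequence converges to a harmonic function. That function is real analytic on $(0,\infty)$, a contradiction.

(iii) Let $\mathcal F$ be the set of $\beta\in(0,1)$ for which $\Phi(y)=\Phi(-y)=0$ for some $y$. By conjugation, it contains every $\beta$ with an imaginary zero. Fix $\beta_0\in(0,1)$. By \eqref{eq:large}, for real $\beta$ near $\beta_0$ all such $y$ lie in one disc. Enlarge the disc so that, at $\beta_0$, its boundary has no zero of $\Phi$.

The function $\Phi$ is jointly holomorphic in $(\beta,y)$ for $0<\Re\beta<1$. So the product of $\Phi(-y_i)$ over the zeros $y_i$ in the disc is holomorphic in $\beta$ near $\beta_0$. Its real zeros are exactly the nearby points of $\mathcal F$. Thus every accumulation point of $\mathcal F$ in $(0,1)$ is an interior point. By connectedness, either there are none or $\mathcal F=(0,1)$.

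For $\beta=1/2$ and $t>0$, we have $-\Im\Phi(it)=\frac{\sqrt\pi}2te^{-t^2/4}>0$. Also $\Phi>0$ on the real axis. So the bounded harmonic function $-\Im\Phi$ is positive in the first quadrant. Hence $\Phi$ has no zero in $\Re y\ge0$, and $1/2\notin\mathcal F$.
\end{proof}

\section{Analysis of the Bias Operator}

Throughout, $p$ ranges over a small ball around $p^0$, and constants are uniform on this ball. We write $\partial^i$ for any $i$-fold derivative with respect to $p$, in unit directions $h\in\cX_\sigma$ with $\sum_d h_d=0$. The notation $F=O_*(x^b)$ means that $|(x\partial_x)^l\partial^iF|\le C_{l,i}x^b$ for all $l,i\ge0$. A hat denotes the Laplace transform.

Let $\omega_d$ be the coefficient of $z^d$ in $a\Gamma(-1-\alpha)(1-z)^{1+\alpha}$. Then $\omega_d=ad^{-\gamma}(1+O(1/d))$, so $p=\omega+u$ with $u\in\cX_\sigma$.

\subsection{The observed distribution as a thinning}

The ratio $\varphi(t)/t$ increases from $0$ to $1$ on $(0,1]$. For $r\ge0$, define $\ell(r)=-\log t$, where $t$ solves $\varphi(t)/t=e^{-r}$.

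\begin{claim}\label{clm:shape}
We have $1-\varphi(1-x)=O_*(x^\beta)$ on $(0,1]$. There are $\zeta\in(0,1]$ and a smooth positive function $b=b(p)$ such that $\ell(r)=br^k+O_*(r^{k+\zeta})$ on $(0,1]$. On $[1,\infty)$, the function $\ell(r)-r/3$ and its derivatives in $r$ and $p$ are bounded. In particular, $\ell(r)\ge c\min(r,r^k)$.
\end{claim}
\begin{proof}
Set $u_d=-\omega_d$ for $d=1,2$. Then
\[
g'(1)\bigl(1-f(1-x)\bigr)=a\Gamma(-1-\alpha)(1+\alpha)x^\alpha+\sum_d d\,u_d\bigl(1-(1-x)^{d-1}\bigr).
\]
Here $d\,u_d=O(d^{-1-\alpha-\eta})$ and $\alpha+\eta<1$. Termwise differentiation shows that the sum is $O_*(x^{\alpha+\eta})$.

Consider functions near $0$ of the form $b(p)x^\lambda(1+O_*(x^\zeta))$, with $b$ smooth and positive and with constants $\lambda,\zeta>0$. In logarithmic coordinates, they are affine maps plus terms whose derivatives of every order decay exponentially. By the chain rule, this class is closed under composition and inversion.

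The class contains $1-f(1-x)$, with exponent $\alpha$. So it contains the second iterate $1-\varphi(1-x)$, with exponent $\beta$. As functions of $x=1-t$, both $r$ and $\ell$ are then in the class, with exponents $\beta$ and $1$. This proves the assertions near $0$.

For $t$ bounded away from $1$, write $\varphi(t)=t^4\tilde\varphi(t)$. The function $\tilde\varphi$ is increasing, is at least $(3p_3/g'(1))^3$, and has bounded derivatives in $t$ and $p$. So $r=3\ell-\log\tilde\varphi(e^{-\ell})$ has derivative at least $3$ in $\ell$. Implicit differentiation gives the remaining assertions.
\end{proof}

Define the upper triangular matrices
\[
P_r(j,d)=\Pr[\mathrm{Bin}(d-1,e^{-r})=j-1],\qquad T_p(j,d)=\int_0^\infty P_r(j,d)\;d\,\ell'(r)e^{-d\ell(r)}\dd r .
\]
Substituting $t=e^{-\ell(r)}$ in \eqref{eq:obs} shows that $\Obs(p)=T_p\,p$. By \eqref{eq:obs}, this distribution has total mass $1$ and mean
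\[1+g'(1)\int_0^1f'(t)f(f(t))\dd t=1+g'(1)\int_0^1 f(t)\dd t=2 .\]
So its coordinates $j\ge3$ determine it. From now on, all matrices are restricted to indices at least $3$.

We need two descriptions of $P_r$. First, $P_r=e^{-r\vartheta}$, where $(\vartheta v)_j=(j-1)v_j-jv_{j+1}$. If $v$ has generating function $zJ(1-z)$, then $\vartheta$ acts on $J(w)$ as $w\partial_w$. The matrix $\vartheta$ is triangular with distinct positive diagonal entries, so functions of $\vartheta$ are defined on each finite leading block. In particular, $\int P_r\dd\mu(r)=\hat\mu(\vartheta)$ for a finite measure $\mu$.

Second, let $Y_r$ be the Yule process started at $j$, which moves from $d$ to $d+1$ at rate $d$. Its law is negative binomial, and
\begin{equation}\label{eq:yule}
P_r(j,d)=e^r\Pr[Y_r=d],\qquad \EX(Y_r/j)^l\le l!\,e^{lr}\quad(l=1,2,\dots).
\end{equation}

\subsection{Preconditioning}

The operator $T_p$ smooths sequences to order $k$, and we must undo this to obtain a Fredholm operator. Fix a large $j_0$. For $j\ge j_0$, let row $j$ of the matrix $Q$ be row $j$ of $(1+j^{-\beta}\vartheta)^k$. For $j<j_0$, use the row of the identity. Put $A_p=QT_p$ and $\bar k=\lfloor k\rfloor+1$.

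Let $\cA$ be the convolution algebra of complex measures on $[0,\infty)$ that consist of an atom at $0$ and an integrable density. For $\mu\in\cA$, define the matrix
\[\mathsf Y(\mu)(j,d)=\int\Pr[Y_{s/j^\beta}=d\mid Y_0=j]\dd\mu(s).\]
Multiplication by $d^\varsigma$ identifies $\cX_\varsigma$ with the space $c_0$ of null sequences. It turns a matrix $A$ into its \emph{weighted form} $A(j,d)(j/d)^\varsigma$. On $c_0$, the operator norm is the supremum of the $\ell^1$ norms of the rows. A bounded matrix whose row norms tend to $0$ is compact.

\begin{lemma}\label{lem:precond}
Let $\varsigma\in\{2,\sigma\}$. For $i\le2$, the matrices $\partial^iA_p$ are uniformly bounded on $\cX_\varsigma$. There is $\mu_p\in\cA$, with nonzero atom and
\[\hat\mu_p(y)=(1+y)^k\Phi(b^{-\beta}y),\]
such that the weighted form of $A_p$ differs from $\mathsf Y(\mu_p)$ by a matrix whose row norms tend to $0$.
\end{lemma}
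\begin{proof}
For $j<j_0$, we have $A_p(j,d)=d\binom{d-1}{j-1}\int_0^1\varphi^{j-1}(t-\varphi)^{d-j}\dd t$. Since $0\le t-\varphi\le1-c$, these entries and their $p$-derivatives decay exponentially in $d$.

Now let $d\ge j\ge j_0$. Put $x=d/j$ and $\Lambda(s)=j\,\ell(s/j^\beta)$. In the variable $s=j^\beta r$, the density that defines column $d$ of $T_p$ is $F(s)=x\Lambda'(s)e^{-x\Lambda(s)}$. So $A_p(j,d)$ is the $(j,d)$ entry of $(1+y)^k\hat F(y)$, evaluated at $y=j^{-\beta}\vartheta$. Write
\[e^sF(s)=xbk\,s^{k-1}+H(s).\]
We claim that, with $C$ independent of $j$ and $d$,
\begin{equation}\label{eq:H}
|s^l\partial^iH^{(l)}(s)|\le Cx^Cs^{k-1+\zeta}\qquad(s>0,\ l\le\bar k,\ i\le2).
\end{equation}
Claim~\ref{clm:shape} gives $\Lambda(s)=bs^k+j^{-\beta\zeta}O_*(s^{k+\zeta})$ for $s\le j^\beta$. This proves \eqref{eq:H} for $s\le1$. For $s\ge1$, the same claim bounds the derivatives of $\Lambda$ by polynomials in $s$, using $j\le s^k$ when $s\ge j^\beta$. For large $j_0$, it also gives $\Lambda(s)\ge c\min(s^k,j^{1-\beta}s)\ge2s-C$. So $e^sF$ and its derivatives decay exponentially, and \eqref{eq:H} follows.

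Consider the fractional integral
\[
I(s)=\frac{s^{\bar k-k}}{\Gamma(\bar k-k)}\int_0^1(1-v)^{\bar k-k-1}H(sv)\dd v,\qquad \hat I(y)=y^{k-\bar k}\hat H(y).
\]
By \eqref{eq:H}, $|I^{(l)}(s)|\le Cx^Cs^{\bar k-1+\zeta-l}$ for $l\le\bar k$. The derivatives of order below $\bar k$ thus vanish at $0$, and $I^{(\bar k)}$ has transform $y^k\hat H(y)$. Put $\chi_{j,x}(s)=e^{-s}I^{(\bar k)}(s)$. Then
\[
(1+y)^k\hat F(y)=xb\,\Gamma(k+1)+\hat\chi_{j,x}(y),\qquad|\partial^i\chi_{j,x}(s)|\le Cx^Cs^{\zeta-1}e^{-s}.
\]
By \eqref{eq:yule}, the weighted form of $A_p$ has entries
\begin{equation}\label{eq:row}
b\,\Gamma(k+1)\mathbf 1[d=j]+\int_0^\infty e^{s/j^\beta}x^{-\varsigma}\chi_{j,x}(s)\Pr[Y_{s/j^\beta}=d]\dd s .
\end{equation}
Summing over $d$ takes an expectation with $x=Y_{s/j^\beta}/j$. By the moment bound in \eqref{eq:yule}, the summed absolute integrand is at most $Ce^{Cs/j^\beta}s^{\zeta-1}e^{-s}$. For large $j_0$ this is at most $Cs^{\zeta-1}e^{-s/2}$. The same holds for the $p$-derivatives, which proves boundedness.

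Apply the same construction to the density $bks^{k-1}e^{-bs^k}$, whose transform is $\Phi(b^{-\beta}y)$. It gives a measure $\mu_p$ with atom $b\Gamma(k+1)$ and some density $\chi_\infty$. As $j\to\infty$ and $x\to1$, the functions $s^lH^{(l)}$ converge uniformly on bounded intervals to their counterparts for this density. Hence $\chi_{j,x}(s)\to\chi_\infty(s)$ for each $s>0$. For fixed $s$, $Y_{s/j^\beta}/j\to1$ in probability, with bounded moments. Dominated convergence in \eqref{eq:row} completes the proof.
\end{proof}

Preconditioning loses no information.

\begin{claim}\label{clm:inj}
If $A_p\,p=A_{p'}\,p'$, then $\Obs(p)=\Obs(p')$.
\end{claim}
\begin{proof}
Let column $d$ of $M$ be column $d$ of $(1+d^{-\beta}\vartheta)^{-k}$. This is a mixture of the columns of $P_r$, with $r$ gamma distributed. So $\|Mv\|_{\ell^1}\le\|v\|_{\ell^1}\le C\|v\|_{\cX_2}$.

The proof of Lemma~\ref{lem:precond} applies to $QM$. Now $F(s)=xs^{k-1}e^{-x^\beta s}/\Gamma(k)$, so
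\[
e^sF(s)=\frac{xs^{k-1}}{\Gamma(k)}+H(s),\qquad H(s)=\frac{xs^{k-1}}{\Gamma(k)}\bigl(e^{-(x^\beta-1)s}-1\bigr).
\]
This $H$ satisfies \eqref{eq:H} and vanishes at $x=1$. The limiting measure is therefore the unit atom, and the weighted rows of $QM-\mathrm{Id}$ tend to $0$ in norm. So $QM$ is invertible on $\cX_2$: use a Neumann series on large indices, and the nonzero diagonal on the finitely many others.

For finitely supported $v$, we have $v=M(QM)^{-1}Qv$, and hence $\|v\|_{\ell^1}\le C\|Qv\|_{\cX_2}$. Let $\tilde p$ and $\tilde p'$ be finite truncations of $p$ and $p'$. Then
\[\|T_p\tilde p-T_{p'}\tilde p'\|_{\ell^1}\le C\|A_p\tilde p-A_{p'}\tilde p'\|_{\cX_2}.\]
Since $\gamma>2$, the truncations converge in $\cX_2$ and in $\ell^1$. In the limit, $T_p\,p=T_{p'}\,p'$.
\end{proof}

\subsection{The index}

\begin{lemma}\label{lem:index}
If $\Phi$ has no imaginary zero, then $A_p$ is Fredholm of index $\kappa$ on $\cX_\sigma$.
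\end{lemma}
\begin{proof}
We use complex scalars, which does not affect the index. Let $U_s$ be the transition matrices of the birth process that moves from $d$ to $d+1$ at rate $d^{1-\beta}$. Then $\mathsf W(\mu)=\int U_s\dd\mu(s)$ is a homomorphism from $\cA$ to the bounded operators on $c_0$.

We first show that the row norms of $\mathsf Y(\mu)-\mathsf W(\mu)$ tend to $0$. Both matrices have norm at most $\|\mu\|$, and they agree on the atom. Exponentials span a dense subspace of $L^1(0,\infty)$, so it suffices to treat a density $\xi e^{-\xi s}$ with $\xi>0$.

Row $j$ of each matrix is then the final position of a walk that climbs from $j$. The two walks stop at $d$ with probabilities $\xi j^\beta/(d+\xi j^\beta)$ and $\xi d^\beta/(d+\xi d^\beta)$. The ratio of the first to the second lies in $[(j/d)^\beta,1]$. Couple the walks so that the second stops no later, at a position $D$. They disagree with probability at most $\EX[1-(j/D)^\beta]$. Here $j\le D\le Y_{s/j^\beta}$ for an exponential time $s$, so this probability tends to $0$.

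By Lemma~\ref{lem:precond}, it remains to compute the index of $\mathsf W(\mu_p)$. Suppose $\mu\in\cA$ has density $\chi$ and $\hat\mu(y_1)=0$, with $\Re y_1>0$. Then $\hat\mu(y)/(y-y_1)$ is the transform of the integrable function $-\int_s^\infty e^{-y_1(v-s)}\chi(v)\dd v$. So $\hat\mu(y)(y+1)/(y-y_1)$ is the transform of an element of $\cA$ with the same atom. Removing the $\kappa$ zeros of $\hat\mu_p$ in turn gives
\[
\hat\mu_p(y)=\hat\mu_0(y)\prod_{i=1}^\kappa\frac{y-y_i}{y+1},\qquad\Re y_i>0,
\]
where $\mu_0$ has a nonzero atom and $\hat\mu_0$ has no zero in $\Re y\ge0$. By the Paley--Wiener theorem, such an element is invertible in $\cA$~\cite[Chapter 2, Theorem 4.1]{GLS}. So $\mathsf W(\mu_0)$ is invertible.

Let $(Bv)_j=j^{1-\beta}(v_j-v_{j+1})$, with domain $\mathcal D=\{v\in c_0:Bv\in c_0\}$, and let $\mathsf R=\int_0^\infty e^{-s}U_s\dd s$. Conditioning on the first jump gives $(1+B)\mathsf R=\mathrm{Id}$. Nonzero solutions of $(1+B)v=0$ grow in modulus, so $\mathsf R$ is a bijection from $c_0$ onto $\mathcal D$.

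Under $\mathsf W$, the factor $(y-y_i)/(y+1)$ becomes $\mathrm{Id}-(1+y_i)\mathsf R=(B-y_i)\mathsf R$. The equation $(B-y_i)v=h$ reads
\[v_{j+1}=(1-y_ij^{\beta-1})v_j-j^{\beta-1}h_j .\]
For large $j$, we have $|1-y_ij^{\beta-1}|\le1-cj^{\beta-1}$, and $\sum_j j^{\beta-1}=\infty$. So for every $h\in c_0$ and every initial value $v_3$, the solution tends to $0$ and lies in $\mathcal D$. Each factor is therefore surjective with a one-dimensional kernel. Indices add under composition, which gives $\kappa$.
\end{proof}

\subsection{The nonlinear term}

The sequence $\omega$ does not belong to $\cX_\sigma$. But it is smooth, and this makes its image vary by less than its own size.

\begin{lemma}\label{lem:feedback}
For $i\in\{1,2\}$, $|\partial^i(A_p\omega)_j|\le Cj^{-\gamma-\beta}$.
\end{lemma}
\begin{proof}
By \eqref{eq:obs}, the entries of $T_p\omega$ are a fixed multiple of the coefficients of $zJ(1-z)$, where
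\[J(w)=\int_0^1\bigl(x+w\varphi(1-x)\bigr)^\alpha\dd x .\]
This function is analytic on $0<|w|<3$, $|\arg w|<3\pi/4$. In that region,
\[|x+w\varphi(1-x)|\ge c\bigl(x+|w|\varphi(1-x)\bigr)\ge c'(x+|w|).\]
By Claim~\ref{clm:shape}, every $p$-derivative of $\varphi(1-x)$ is $O(x^\beta)$. So applying $\partial_w^l\partial^i$ to the integrand gives $O(x^\beta(x+|w|)^{\alpha-l})$. For $l\ge3$, integration yields $|\partial_w^l\partial^iJ|\le C|w|^{1+\alpha+\beta-l}$. Since $\partial_w^3(w\partial_w)^l=(w\partial_w+3)^l\partial_w^3$, we get
\[\bigl|\partial_w^3(w\partial_w)^l\partial^iJ(w)\bigr|\le C|w|^{\alpha+\beta-2}\qquad(0\le l\le\bar k).\]

The transfer theorem of Flajolet and Odlyzko~\cite{FO} states the following. If a function is analytic on $\{|z|<2,\ z\ne1,\ |\arg(z-1)|>\pi/4\}$ and bounded there by $|1-z|^{-\lambda}$, with $\lambda>0$, then its $j$th coefficient is at most $C_\lambda j^{\lambda-1}$ in modulus. Apply it with $\lambda=2-\alpha-\beta$. Undoing the three derivatives gains a factor $j^{-3}$. So $v=\partial^i(T_p\omega)$ satisfies
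\[|(\vartheta^lv)_j|\le Cj^{-2-\alpha-\beta}=Cj^{-\gamma-\beta}\qquad(0\le l\le\bar k).\]

For $j\ge j_0$ and any bounded sequence $v$, the factorization $(1+y)^k=(1+y)^{k-\bar k}(1+y)^{\bar k}$ gives
\[
(Qv)_j=\int_0^\infty\frac{s^{\bar k-k-1}e^{-s}}{\Gamma(\bar k-k)}\Bigl(P_{s/j^\beta}(1+j^{-\beta}\vartheta)^{\bar k}v\Bigr)_j\dd s .
\]
By \eqref{eq:yule}, this converges absolutely for large $j_0$, and each row of $Q$ is summable. This justifies $\partial^i(A_p\omega)=Q\,\partial^i(T_p\omega)$. The rows of $P_r$ sum to $e^r$, so $|(Qv)_j|\le C\max_{l\le\bar k}\sup_{d\ge j}|(\vartheta^lv)_d|$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
With $u=p-\omega$ and $u^0=p^0-\omega$, define
\[
\Psi(p)=A_p\,p-A_{p^0}\,p^0=(A_p-A_{p^0})\omega+A_pu-A_{p^0}u^0 .
\]
Since $\sigma<\gamma+\beta$, Lemmas~\ref{lem:precond} and~\ref{lem:feedback} show that $\Psi$ takes values in $\cX_\sigma$. They also bound its first and second directional derivatives uniformly. By Taylor's theorem in each coordinate, $\Psi$ is $C^1$. Claim~\ref{clm:inj} gives (i).

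The derivative in direction $h$ is
\[D\Psi(p)h=A_ph+(\partial_hA_p)u+\partial_h(A_p\omega).\]
The third term is a compact operator of $h$, since it maps the unit ball into sequences bounded by $Cj^{-\gamma-\beta}$. For the second term, note that $\partial_hA_p$ is upper triangular. So the operator $h\mapsto(\partial_hA_p)u$ has finite rank when $u$ has finite support. Its norm is $O(\|u\|_{\cX_\sigma})$, and finitely supported sequences are dense. Hence it is compact for every $u$.

The first term is $A_p$ restricted to the hyperplane $\sum_d h_d=0$. By Lemma~\ref{lem:index}, it has index $\kappa-1$. This proves (ii).
\end{proof}

\end{document}
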